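# A sharp three-eigenvalue bound for the canonical dual scheme in linearly constrained quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xing, Fang, Sheu and Wang proved that their iterative canonical dual scheme approaches Karush–Kuhn–Tucker (KKT) points of a linearly constrained quadratic program, and asked for its convergence rate and for the best choice of its parameter. We bound the number of iterations with KKT residual above $\varepsilon$ in terms of the parameter, the diameter of the feasible set (or of the iterates) and the three smallest eigenvalues of the Hessian. For a fixed parameter, the bound has order $\varepsilon^{-1}$, $\varepsilon^{-3/2}$, $\varepsilon^{-2}/\ln^2(1/\varepsilon)$ or $\varepsilon^{-2}$ when there are zero, one, two or at least three negative eigenvalues, respectively. For every Hessian of order at least six with at least five nonpositive eigenvalues, the bound is attained up to an absolute factor by suitable constraints and a suitable linear term, which depend on $\varepsilon$. The matching examples exist for every admissible parameter schedule fixed in advance.

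*Keywords:* Quadratic programming; Canonical duality; Proximal point method; Iteration complexity

## 1. Introduction

We are concerned with the linearly constrained quadratic program

$$Z_0=\inf\Big\{p(x)=\tfrac12x^TQx+f^Tx \;:\; x\in P\Big\},\qquad P=\{x\in\mathbb R^n: Ax\le b\}\ne\emptyset, \tag{1}$$

where $Q$ is symmetric with eigenvalues $q_1\le\dots\le q_n$. Put $\nu_a=\max\{0,-q_a\}$, with $\nu_a=0$ for $a>n$. All norms are Euclidean. A point $x\in P$ is an *$\varepsilon$-KKT point* if

$$R(x):=\min\{\|Qx+f+A^T\sigma\| : \sigma\ge0,\ \sigma^T(Ax-b)=0\}\le\varepsilon .$$

One negative eigenvalue already makes (1) NP-hard [11], so one often settles for KKT points. Xing, Fang, Sheu and Wang [18] proposed an iterative canonical-duality-based algorithm (ICDA), which solves one restricted dual problem with a fixed parameter $\lambda>\nu_1$ per iteration. Their main result, Theorem 2 of [18], assumes that $Z_0>-\infty$. It states that the objective decreases strictly until termination and that, if the dual iterates are bounded, all cluster points are KKT points. The convergence rate and the choice of $\lambda$ are the first two open issues listed there.

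ICDA generates the same points as the proximal point method, also known for (1) as the proximal difference-of-convex (DC) algorithm [12]. Using the error bound of Luo and Tseng [9], Cuong, Lim and Yen [4] proved that the whole sequence converges R-linearly whenever (1) has a solution. That result is asymptotic, and its onset and ratio depend on the instance.

The classical global estimate is $O(\lambda(p(x_0)-Z_0)/\varepsilon^2)$ iterations from a feasible $x_0$. Its constants and its sharpness over classes of DC functions are studied in [1,7,13]. For accelerated gradient methods, Ghadimi and Lan [6] weight the $\varepsilon^{-2}$ term by a measure of nonconvexity and by the size of the domain. None of these estimates distinguishes one direction of negative curvature from many. Better exponents are known for other algorithms, at the price of a dependence on the dimension; see [3,8,16] and, for a different accuracy measure, [19].

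We give a global bound that is free of the dimension and of the conditioning of the constraints. For $D,\varepsilon>0$, define

$$\kappa_a=1+\frac{\nu_aD}{\varepsilon},\qquad \ell=1+\ln\frac{\kappa_2}{\kappa_3},\qquad T(\varepsilon)=\frac D\varepsilon\cdot\frac{\sqrt{\kappa_1\kappa_2}}{\ell^2}. \tag{2}$$

If $P$ has diameter at most $D$, all but $O(\lambda T(\varepsilon))$ iterations from a feasible point produce $\varepsilon$-KKT points (Theorem 1). With $r$ negative eigenvalues and $Q,D,\lambda$ fixed, the orders as $\varepsilon\to0$ are as follows.

| $r$ | $0$ | $1$ | $2$ | $\ge3$ |
|---|---|---|---|---|
| iterations | $\varepsilon^{-1}$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-2}/\ln^2(1/\varepsilon)$ | $\varepsilon^{-2}$ |

The upper bounds in the first and last columns are classical. To our knowledge, the two middle ones and the uniform formula (2) are new.

We also prove that (2) is exact up to an absolute factor for each $Q$ with $n\ge6$ and $q_5\le0$, and for all $D$ and $\varepsilon$ (Theorem 2). Every list of negative eigenvalues occurs among such matrices, since zeros can be appended. The worst-case polytopes depend on $\varepsilon$ and their number of facets is not restricted, so there is no conflict with [4]. Both theorems allow $\lambda$ to vary with the iteration.

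Several of our tools have older sources. Subdividing the negative eigenspace is an idea used by Vavasis [15]. The upper bound is a quantitative Sard theorem in the spirit of Yomdin [20], at the borderline smoothness studied by Bates [2]. The slow trajectories are modelled on Whitney's arc of critical points [17], and we turn them into programs by interpolation, as in performance estimation [14]. Our two geometric lemmas are close to questions about embedding a snowflaked line, for which see [10]. We prove them in the form needed here.

Section 2 collects the properties of one dual step. Section 3 states the scheme and proves the upper bound. Section 4 constructs the matching examples, and Section 5 discusses the choice of the parameter.

## 2. Canonical duality

Let $x\in\mathbb R^n$ and $\lambda>\nu_1$. Up to an additive constant, the restricted canonical dual problem of [18] is

$$\max_{\sigma\ge0}\ -\tfrac12(f+Qx+A^T\sigma)^T(\lambda I+Q)^{-1}(f+Qx+A^T\sigma)-\sigma^T(b-Ax). \tag{3}$$

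A maximizer $\bar\sigma$ is converted into

$$y=-(\lambda I+Q)^{-1}(f+Qx+A^T\bar\sigma),\qquad x^+=x+y. \tag{4}$$

The following facts are standard; compare Theorem 1 and Lemma 5 of [18].

**Lemma 1.** *Problem (3) has a maximizer, and $x^+$ is the unique minimizer of $p+\frac\lambda2\|\cdot-x\|^2$ over $P$. Moreover, $R(x^+)\le\lambda\|y\|$ and*

$$p(x^+)-p(z)\le\lambda\|y\|\,\|z-x^+\|-\tfrac12(z-x^+)^TQ(z-x^+)\qquad(z\in P). \tag{5}$$

*If $x\in P$, then*

$$p(x)-p(x^+)\ge\tfrac\lambda2\|y\|^2. \tag{6}$$

**Proof.** Problem (3) is the Lagrangian dual of minimizing $\frac12y^T(\lambda I+Q)y+(f+Qx)^Ty$ subject to $Ay\le b-Ax$. This program is feasible and strongly convex. Hence (3) has a maximizer, (4) gives the primal solution, and

$$Qx^++f+A^T\bar\sigma=-\lambda y,\qquad Ax^+\le b,\qquad \bar\sigma^T(Ax^+-b)=0 .$$

This proves the bound on $R(x^+)$. For $z\in P$ it also gives $(Qx^++f+\lambda y)^T(z-x^+)=\bar\sigma^T(b-Az)\ge0$, that is,

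$$p(z)-p(x^+)\ge-\lambda y^T(z-x^+)+\tfrac12(z-x^+)^TQ(z-x^+).$$

Inequality (5) follows. Taking $z=x$ and using $y^TQy\ge-\lambda\|y\|^2$ gives (6). $\square$

By (5), two nearly stationary points with very different values must be far apart in the directions of negative curvature. The next section makes this quantitative.

## 3. The iterative scheme and its convergence rate

Call a finite sequence $u_0,u_1,\dots$ in a Euclidean space *spread* if

$$\|u_i-u_j\|^2\ge|i-j|\quad\text{for all } i,j .$$

A subsequence of a spread sequence, renumbered consecutively, is spread.

**Lemma 2.** *There is an absolute constant $C_1$ such that a spread sequence in a planar rectangle with sides $B_1\ge B_2\ge1$ has at most $C_1B_1B_2/(1+\ln B_2)^2$ terms.*

**Proof.** For $j\ge0$, consider the union of the open discs of radius $4^j$ about the points of a planar spread sequence with $16^j$ terms. Write the infimum of its area over all such sequences as $16^j\xi_j^2$, with $\xi_j\ge0$. Thus $\xi_0=\sqrt\pi$. We claim that

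$$\xi_J^2\ge\frac1{75}\sum_{j<J}\xi_j\qquad(J\ge1). \tag{7}$$

Let $u_0,\dots,u_{M-1}$ be spread with $M=16^J$, and let $d(u)=\min_i\|u-u_i\|$. Fix $j<J$ and put $\rho=4^j$. For each of the $M/(8\rho^2)$ integers $t=0,8\rho^2,\dots,M-8\rho^2$, define

$$\varphi_t(u)=\max\Big\{0,\ \max_i\big(4\rho^2-|i-t|-2\|u-u_i\|^2\big)\Big\}.$$

These compactly supported Lipschitz functions have three properties.

(a) *The sets $\{\varphi_t>0\}$ are disjoint subsets of $\{d<2\rho\}$.* The inclusion is clear. If $\varphi_t(u)>0$ and $\varphi_{t'}(u)>0$, with maximizing indices $i$ and $i'$, then

$$|t-t'|\le|t-i|+|t'-i'|+2\|u-u_i\|^2+2\|u-u_{i'}\|^2<8\rho^2,$$

so $t=t'$.

(b) *Almost everywhere, $\|\nabla\varphi_t\|\le12d$ on $\{\varphi_t>0\}$ and $\nabla\varphi_t=0$ elsewhere.* Let $\varphi_t$ be positive and differentiable at $u$. Let $i$ be a maximizing index, $u_l$ a point nearest to $u$, and $s=\|u-u_i\|$. Then

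$$2s^2\le|i-l|+2d(u)^2\le(s+d(u))^2+2d(u)^2 .$$

Hence $s\le3d(u)$, while $\|\nabla\varphi_t(u)\|=4s$. At a zero of $\varphi_t$, the gradient vanishes if it exists.

(c) *We have $\int\|\nabla\varphi_t\|\ge2\sqrt\pi\rho^3\xi_j$.* Indeed, $\varphi_t\ge\rho^2$ on the discs of radius $\rho$ about $u_t,\dots,u_{t+\rho^2-1}$, whose union has area at least $\rho^2\xi_j^2$. Now apply the planar Sobolev inequality $\int\|\nabla\varphi\|\ge2\sqrt\pi(\int\varphi^2)^{1/2}$, valid for compactly supported Lipschitz functions [5].

Summing over $t$ gives

$$\int_{\{d<2\rho\}}\frac{d}{2\rho}\ge\frac{\sqrt\pi}{96}M\xi_j .$$

Sum this over $j<J$. The integrands add up to at most $4/3$ at every point, and they vanish outside $\{d<4^J\}$. This set therefore has area at least $\frac{\sqrt\pi}{128}M\sum_{j<J}\xi_j$, which proves (7). By induction, $\xi_J\ge(J+1)/300$.

Next let a spread sequence with $M\ge1$ terms lie in a square of side $B\ge1$, and choose $J$ with $16^J\le M<16^{J+1}$. Since $M-1\le2B^2$, we have $4^J\le2B$. The discs of radius $4^J$ thus lie in a square of side $5B$, and so $4^J(J+1)\le1500B$.

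If $16^J\le B$, then $M\le16B$. Otherwise $J+1\ge(1+\ln B)/3$. In both cases $M$ is at most an absolute multiple of $B^2/(1+\ln B)^2$. Finally, cover the rectangle by $\lceil B_1/B_2\rceil$ squares of side $B_2$. $\square$

We state the scheme of [18] with a parameter that may change between iterations.

**Step 0.** Choose $x_0\in\mathbb R^n$ and set $k=0$.

**Step 1.** Choose $\lambda_k>\nu_1$ by any rule. Solve (3) with $(x,\lambda)=(x_k,\lambda_k)$, and obtain $y_k$ from (4).

**Step 2.** Set $x_{k+1}=x_k+y_k$ and $g_k=\lambda_k\|y_k\|$. If $g_k=0$, stop. Otherwise increase $k$ by one and return to Step 1.

By Lemma 1, $x_{k+1}$ is feasible, and the computed dual solution certifies that $R(x_{k+1})\le g_k$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider any problem (1), any run of ICDA, any $\varepsilon>0$ and any set $S\subseteq P$ of diameter at most $D$. Then*

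$$\sum_{k:\ x_k,\,x_{k+1}\in S,\ g_k>\varepsilon}\frac1{\lambda_k}\ \le\ C\,T(\varepsilon).$$

*In particular, if $\operatorname{diam}P\le D$, $x_0\in P$ and $\lambda_k\le\lambda$ for all $k$, then at most $C\lambda T(\varepsilon)$ of the points $x_1,x_2,\dots$ fail to be $\varepsilon$-KKT points.*

**Proof.** After an orthogonal change of variables, $Q=\operatorname{diag}(q_1,\dots,q_n)$. Fix $\eta>0$, and for now evaluate $\kappa_a$ and $\ell$ at $\eta$ instead of $\varepsilon$. Let $E$ be a nonempty finite set of indices with $x_k,x_{k+1}\in S$ and $\eta<g_k\le2\eta$. For $k\in E$ put

$$\omega_k=\frac{\eta}{\lambda_kD},\qquad z_k=\frac1D\big(\sqrt{\kappa_1}\,(x_{k+1})_1,\ \sqrt{\kappa_2}\,(x_{k+1})_2\big),$$

where the second coordinate is zero if $n=1$. Since $g_k\le\lambda_kD$, we have $\omega_k<1$.

Let $i<j$ belong to $E$, and put $h=x_{j+1}-x_{i+1}$. By (6) and (5),

$$\frac{\eta D}2\sum_{k\in E,\ i<k\le j}\omega_k\ \le\ p(x_{i+1})-p(x_{j+1})\ \le\ 2\eta D+\tfrac12\big(\nu_1h_1^2+\nu_2h_2^2+\nu_3D^2\big).$$

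Consequently,

$$\sum_{k\in E,\ i<k\le j}\omega_k\le4\kappa_3+\|z_i-z_j\|^2. \tag{8}$$

Let $k_0=\min E$. As long as possible, let $k_{s+1}$ be the least index in $E$ for which the weights in $E\cap(k_s,k_{s+1}]$ total at least $5\kappa_3$. Each such total is below $6\kappa_3$. If $M$ indices are selected, then $\sum_E\omega_k\le6\kappa_3M$.

By (8),

$$\|z_{k_s}-z_{k_t}\|^2\ge(5|s-t|-4)\kappa_3\ge\kappa_3|s-t|\qquad(s\ne t).$$

The points $z_{k_s}/\sqrt{\kappa_3}$ therefore form a spread sequence in a rectangle with sides $\sqrt{\kappa_1/\kappa_3}\ge\sqrt{\kappa_2/\kappa_3}\ge1$. Lemma 2 gives $\kappa_3M\le4C_1\sqrt{\kappa_1\kappa_2}/\ell^2$. Hence

$$\sum_{k\in E}\frac1{\lambda_k}\le24C_1T(\eta). \tag{9}$$

As $E$ was arbitrary, (9) also holds for the set of all such indices.

It remains to sum over $\eta=2^j\varepsilon$, $j\ge0$. We have $2^{-j}\kappa_a(\varepsilon)\le\kappa_a(2^j\varepsilon)\le\kappa_a(\varepsilon)$, and therefore $\ell(\varepsilon)\le(1+j)\ell(2^j\varepsilon)$. It follows that $T(2^j\varepsilon)\le(1+j)^22^{-j}T(\varepsilon)$. These factors sum to $12$, so $C=288C_1$ works. $\square$

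Theorem 1 counts all inaccurate iterations, including those that follow an accurate one. It assumes neither bounded dual iterates nor $Z_0>-\infty$.

It also applies to unbounded $P$ in the setting of [18]. There $\lambda$ is fixed and $Z_0>-\infty$, so (1) has a solution by the Frank–Wolfe theorem. The iterates converge by [4], and we may take $S=\{x_k:k\ge1\}$.

## 4. Worst-case examples

We first give conditions under which a prescribed sequence is, after a small perturbation, a run of ICDA.

**Lemma 3.** *Let $Q=\operatorname{diag}(q_1,\dots,q_n)$ with $n\ge6$ and $q_5\le0$. Let $N\ge1$ and $\lambda_0,\dots,\lambda_{N-1}>\nu_1$. Let $x_0,\dots,x_N\in\mathbb R^5\times\{0\}$ form a set of diameter less than $1$, and put $v_k=\lambda_k(x_{k+1}-x_k)$. Suppose that there are numbers $F_0,\dots,F_N$ with*

$$\|v_k\|\ge2,\qquad F_k-F_{k+1}\ge\|v_k\|^2/\lambda_k\qquad(0\le k<N), \tag{10}$$

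*and, for $1\le i\le N$, $0\le j\le N$, $j\ne i$,*

$$F_j-F_i+v_{i-1}^T(x_j-x_i)>\tfrac12(x_j-x_i)^TQ(x_j-x_i). \tag{11}$$

*Then there are a vector $f$, a full-dimensional polytope $P$ of diameter less than $1$ and a point $\hat x_0\in P$ such that the ICDA iterates $\hat x_k$ satisfy $R(\hat x_k)>1$ for $0\le k<N$, and $p(\hat x_0)-Z_0\le2(F_0-F_N)$.*

**Proof.** Take $f=He_n$, where $e_n$ is the last unit vector and $H$ is large. The equation

$$\tfrac12q_n\zeta_k^2+H\zeta_k=F_k-\tfrac12x_k^TQx_k$$

has a root $\zeta_k$ that tends to $0$ as $H\to\infty$. Put $\hat x_k=x_k+\zeta_ke_n$ and $\hat y_k=\hat x_{k+1}-\hat x_k$, so that $p(\hat x_k)=F_k$.

For large $H$, the polytope $P_0=\operatorname{conv}\{\hat x_k\}$ has diameter less than $1$, and (11) holds for the perturbed points. Expanding $p$ about $\hat x_i$ turns this into

$$(\nabla p(\hat x_i)+\lambda_{i-1}\hat y_{i-1})^T(\hat x_j-\hat x_i)>0\qquad(i\ge1,\ j\ne i). \tag{12}$$

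By (10), as $H\to\infty$, the quotient

$$\frac{-\nabla p(\hat x_k)^T\hat y_k}{\|\hat y_k\|}=\frac{F_k-F_{k+1}+\frac12\hat y_k^TQ\hat y_k}{\|\hat y_k\|} \tag{13}$$

has a limit of at least $(1-\nu_1/(2\lambda_k))\|v_k\|>1$. Also, $p(x)-\frac12q_n(e_n^Tx)^2$ is concave on $P_0$, so $p\ge F_N-|q_n|\max_k\zeta_k^2$ there. Fix $H$ so large that, in addition, all quotients (13) exceed $1$ and $\min_{P_0}p>2F_N-F_0$.

The barycenter of the $\hat x_j$ satisfies (12) in place of $\hat x_j$, for every $i\ge1$. Let $P$ be the convex hull of $P_0$ and a small cube about this barycenter. If the cube is small enough, the bounds on the diameter and on the minimum persist, and

$$(\nabla p(\hat x_i)+\lambda_{i-1}\hat y_{i-1})^T(x-\hat x_i)\ge0\qquad(x\in P,\ i\ge1).$$

By Lemma 1, ICDA maps $\hat x_{i-1}$ to $\hat x_i$.

Finally, every $\sigma\ge0$ with $\sigma^T(A\hat x_k-b)=0$ has $\sigma^TA\hat y_k\le0$. Thus $R(\hat x_k)$ is at least the quotient (13). $\square$

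The next lemma is a converse to the packing argument of Section 3. A *lattice path* is a sequence in $\mathbb Z^3$ whose consecutive terms are at distance one.

**Lemma 4.** *There is an absolute constant $c_1>0$ with the following property. Let $\kappa_1\ge\kappa_2\ge\kappa_3\ge1$, $\ell=1+\ln(\kappa_2/\kappa_3)$ and $\Phi=\sqrt{\kappa_1\kappa_2}/\ell^2$. If $c_1\Phi>1$, there is a spread lattice path with at least $c_1\Phi$ edges whose $a$-th coordinate varies by at most $\sqrt{\kappa_a}/1200$, for $a=1,2,3$.*

**Proof.** *A doubling operation.* Consider a spread lattice path with $L$ edges that runs from $0$ to $W$ inside the box $\prod_a[0,W_a]$. Choose a direction $a$ and a positive integer $G$. Continue the path by a connector, which takes $G$ steps along $e_a$, lowers the other two coordinates to zero, and takes $G$ more steps along $e_a$. Then append a translate of the original path.

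The new path again joins opposite corners of its box. The side $W_a$ becomes $2W_a+2G$, and the length becomes

$$L'=2L+2G+\sum_{a'\ne a}W_{a'}.$$

The new path is spread if $G^2\ge L'$, as the following cases show.

- Pairs within one copy inherit the required inequality.
- Along the connector each coordinate is monotone. Index distance therefore equals $\ell_1$ distance, which on $\mathbb Z^3$ is at most the squared Euclidean distance.
- Pairs whose $a$-th coordinates differ by at least $G$ have squared distance at least $L'$.
- If $u$ is in the first copy and $u'=W+te_a$ with $0<t<G$, then $\|u'-u\|^2\ge\|W-u\|^2+t^2$, which is at least their index distance. The case of the second copy and the last leg of the connector is symmetric.

*The sequence of doublings.* Put $K=1000$ and $B_a=\max\{1,\sqrt{\kappa_a}/(1200\cdot17K)\}$. Choose successively the largest integers $\alpha,\beta,\gamma\ge0$ for which

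$$\theta_3:=2^{3\alpha/2}\le B_3,\qquad\theta_2:=(1+\beta)2^\beta\theta_3\le B_2,\qquad\theta_1:=2^\gamma\theta_2\le B_1 .$$

Maximality gives $B_a\le4\theta_a$. Hence $2^\beta\le4\sqrt{\kappa_2/\kappa_3}$ and $1+\beta\le3\ell$. With $J=3\alpha+2\beta+\gamma$, we obtain

$$2^J=\frac{\theta_1\theta_2}{(1+\beta)^2}\ge c_1\Phi,\qquad c_1:=\frac1{144\,(1200\cdot17K)^2}.$$

In particular, $J\ge1$.

Start from a single point. Perform $\alpha$ rounds of doublings in the directions $1,2,3$, then $\beta$ rounds in the directions $1,2$, and then $\gamma$ doublings in direction $1$. In doubling number $j=0,\dots,J-1$, use $G_j=\lceil K2^{j/2}\rceil\le2K2^{j/2}$. The final length is at least $2^J$.

By induction, all sides are at most $10K2^{3i/2}$ after $i$ rounds of the first phase. Likewise, $W_1,W_2\le10K(1+i)2^i\theta_3$ after $i$ rounds of the second phase. After the third phase,

$$W_1\le2^\gamma K\theta_2\Big(10+2\sum_{i\ge0}2^{-i/2}\Big)\le17K\theta_1 .$$

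Thus $W_a\le17KB_a$ for each $a$. If $B_a=1$, direction $a$ is never doubled and $W_a=0$. In all cases $W_a\le\sqrt{\kappa_a}/1200$.

The same estimates show that, at doubling $j$, the two sides not being doubled are at most $40K(1+j)2^{j/2}$. The length $L_j$ after $j$ doublings therefore satisfies $L_{j+1}\le2L_j+84K(1+j)2^{j/2}$. It follows that

$$L_{j+1}\le84K2^j\sum_{i\ge0}(1+i)2^{-i/2}\le980K2^j\le G_j^2 .$$

Every doubling thus preserves the spread property. $\square$

Our slow trajectories follow this path in the first three coordinates. They travel around a circle in the next two, which keeps the residual large.

**Theorem 2.** *There is an absolute constant $c\in(0,1/800]$ with the following property. Let $Q$ be symmetric with $n\ge6$ and $q_5\le0$. Let $D,\varepsilon>0$ and $N\ge1$, and let $\lambda_0,\dots,\lambda_{N-1}>\nu_1$ be given numbers with*

$$\sum_{k<N}\frac1{\lambda_k}\le c\,T(\varepsilon).$$

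*Then there are a vector $f$, a full-dimensional polytope $P$ of diameter at most $D$ and a point $x_0\in P$ for which none of the ICDA iterates $x_0,\dots,x_N$ is an $\varepsilon$-KKT point. Moreover, $p(x_0)-Z_0\le36\,\varepsilon^2\sum_{k<N}1/\lambda_k$.*

**Proof.** We may assume that $Q$ is diagonal. The substitution $x=D\tilde x$, $p=\varepsilon D\tilde p$ multiplies $Q$ and $\lambda_k$ by $D/\varepsilon$ and divides $R$ by $\varepsilon$. We may therefore also assume that $D=\varepsilon=1$. Then $\kappa_a=1+\nu_a$ and $T=\Phi\le\kappa_1$.

Take $c=\min\{1/800,c_1/8\}$. Repeat the last parameter once and increase $N$ by one, which at most doubles $\sum1/\lambda_k$. With $\delta_k=1/\lambda_k$ and $s_k=\sum_{l<k}\delta_l$, we have

$$s_N\le\kappa_1/400,\qquad s_N\le c_1\Phi/4 .$$

It now suffices to satisfy the hypotheses of Lemma 3 with $F_0-F_N\le9s_N$.

*Case 1: $c_1\Phi\le1$.* Define $t_0=0$ and $t_{k+1}=t_k+\delta_k(3-t_{k+1})$. This sequence increases strictly, and $t_N\le3s_N\le3/4$. Put $x_k=t_ke_1$ and $F_k=\frac12t_k^2-3t_k$. Then $v_k=(3-t_{k+1})e_1$, and the left side of (11) equals $\frac12(t_j-t_i)^2>0$, while the right side is nonpositive. The same identity with $(i,j)=(k+1,k)$ gives (10). Also $F_0-F_N\le3t_N\le9s_N$.

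*Case 2: $c_1\Phi>1$.* Let $u:[0,L]\to\mathbb R^3$ be the unit-speed polygon through the path of Lemma 4. We have $L\ge2$ and $s_N\le L/4$. If its $a$-th coordinate is not constant, then $\sqrt{\kappa_a}\ge1200$ and hence $\nu_a\ge\kappa_a/2$. Some coordinate is not constant, so these two inequalities hold for $a=1$.

*Smoothing the path.* For $0\le s\le s_N$, put $\Gamma(s)=10\int_s^{s+1/10}u(t)\,dt$. Then $\|\Gamma-u\|\le1/20$, $\|\Gamma'\|\le1$, and $\Gamma'$ is $20$-Lipschitz. We claim that

$$\|\Gamma(s')-\Gamma(s)\|\ge\psi(\tau)/6,\qquad\text{where }\tau=s'-s>0,\quad\psi(\tau)=\min\{\tau,\sqrt\tau\}. \tag{14}$$

If $\tau\le1/2$, then $u([s,s'+1/10])$ lies in two consecutive edges. Their directions $e,e'$ are equal or orthogonal. Hence $(e+e')^T\Gamma'\ge1$ on $[s,s']$, and the left side of (14) is at least $\tau/2$.

If $\tau\ge1/2$, put $d=\|u(s')-u(s)\|$. When the two points lie on equal or consecutive edges, $d\ge\tau/\sqrt2\ge\sqrt\tau/2$. Otherwise they lie on disjoint lattice edges, so $d\ge1$, and rounding $s,s'$ to the nearest integers gives $\tau\le(d+1)^2+1\le5d^2$. In both situations the left side of (14) is at least $\sqrt\tau/3-1/10\ge\sqrt\tau/6$.

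*The trajectory.* Define a curve in $\mathbb R^5\times\{0\}$ by

$$X(s)=\Big(\frac{300\,\Gamma_1(s)}{\sqrt{\kappa_1}},\ \frac{300\,\Gamma_2(s)}{\sqrt{\kappa_2}},\ \frac{300\,\Gamma_3(s)}{\sqrt{\kappa_3}},\ \frac{\cos16s}8,\ \frac{\sin16s}8,\ 0,\dots,0\Big).$$

Its image has diameter at most $1/2$. Moreover $2\le\|X'\|\le3$, and $X'$ is $40$-Lipschitz. Starting from $x_0=X(0)$ and $F_0=0$, set

$$v_k=X'(s_{k+1}),\qquad x_{k+1}=x_k+\delta_kv_k,\qquad F_{k+1}=F_k-\delta_k\|v_k\|^2 .$$

Then (10) holds and $F_0-F_N\le9s_N$. Since $\delta_k<1/\nu_1\le2/\kappa_1$,

$$\|x_k-X(s_k)\|\le20\sum_{l<k}\delta_l^2\le40s_N/\kappa_1\le1/10 .$$

The points $x_k$ thus form a set of diameter less than $1$.

*Verification of (11).* Fix $i\ge1$ and $j\ne i$, and put $\tau=|s_j-s_i|$. Sums over $k$ below run over $\min\{i,j\}\le k<\max\{i,j\}$. The left side of (11) equals

$$\pm\sum_k\delta_k\,v_k^T\big(X'(s_i)-X'(s_{k+1})\big).$$

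As $|s_{k+1}-s_i|\le\tau$, its absolute value is at most $3\tau\min\{40\tau,6\}\le120\,\psi(\tau)^2$.

For the right side, let $w=\sum_k\delta_k\Gamma'(s_{k+1})$. This vector differs from the increment of $\Gamma$ over the same interval by at most

$$10\sum_k\delta_k^2\le\frac{20\tau}{\kappa_1}\le\frac{20\,\psi(\tau)}{\sqrt{\kappa_1}}\le\frac{\psi(\tau)}{60},$$

where we used $\tau\le\kappa_1$. By (14), $\|w\|\ge\frac3{20}\psi(\tau)$. Since $q_1,\dots,q_5\le0$, and $w_a=0$ for each constant coordinate of $u$,

$$\tfrac12(x_j-x_i)^TQ(x_j-x_i)\le-\frac{300^2}2\sum_{a=1}^3\frac{\nu_a}{\kappa_a}w_a^2\le-\frac{300^2}4\|w\|^2\le-500\,\psi(\tau)^2 .$$

This proves (11), and Lemma 3 completes the proof. $\square$

## 5. Discussion and concluding remarks

We first return to the algorithm of [18], in which the parameter is fixed. Given $Q$, $D$, $\lambda>\nu_1$ and $\Delta\in(0,\infty]$, consider all $A,b,f$ and $x_0\in P$ with $\operatorname{diam}P\le D$ and $p(x_0)-Z_0\le\Delta$. Let $N(\varepsilon)$ be the supremum, over these instances, of the first index $k$ with $R(x_k)\le\varepsilon$. We may assume that $C\ge2$ in Theorem 1.

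**Corollary 1.** *If $n\ge6$ and $q_5\le0$, then for all $\varepsilon>0$,*

$$\big\lfloor c\lambda\min\{T(\varepsilon),\Delta/\varepsilon^2\}\big\rfloor\ \le\ N(\varepsilon)\ \le\ 1+C\lambda\min\{T(\varepsilon),\Delta/\varepsilon^2\}.$$

*The upper bound holds for every $Q$.*

**Proof.** By (6), at most $2\lambda\Delta/\varepsilon^2$ indices have $g_k>\varepsilon$. Together with Theorem 1 and $R(x_{k+1})\le g_k$, this gives the upper bound. If the integer on the left is positive, use it as $N$ in Theorem 2. The resulting initial gap is at most $36c\Delta\le\Delta$. $\square$

For these matrices, the eigenvalues after the third affect the worst case by at most an absolute factor. The next corollary shows that the same is true of the gain from a predetermined parameter schedule.

**Corollary 2.** *Let $n\ge6$, $q_5\le0$ and $\nu_1>0$. Suppose that a schedule $\lambda_0,\dots,\lambda_{N-1}>\nu_1$ with $N\ge1$, chosen from $Q,D,\varepsilon$ alone, yields an $\varepsilon$-KKT point among $x_0,\dots,x_N$ for all $A,b,f$ with $\operatorname{diam}P\le D$ and all $x_0\in P$. Then $N>c\,\nu_1T(\varepsilon)$. The constant choice $\lambda=2\nu_1$ always needs at most $1+2C\nu_1T(\varepsilon)$ iterations.*

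**Proof.** Theorem 2 forces $cT(\varepsilon)<\sum_{k<N}1/\lambda_k<N/\nu_1$. The last statement follows from Corollary 1. $\square$

The authors of [18] also ask about maximizing the canonical dual function over $\sigma$ and $\lambda$ jointly. Whenever that maximum is attained at some $\lambda_k>\nu_1$, the resulting step is an instance of Step 1, so Theorem 1 covers it. Theorem 2 does not, because such a parameter depends on the run.

Three questions remain: (i) whether an adaptive choice of $\lambda_k$ can beat Corollary 2; (ii) the exact worst case when $n<6$ or $q_5>0$, where Theorem 1 holds but need not be sharp, as for positive definite $Q$; and (iii) how few constraints suffice in Theorem 2.
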